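\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\He}{\nabla^2 f}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Self-Conditioning Block BFGS:\\ Stability with Small Hessian Batches on Well-Spread Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the self-conditioning block BFGS update of Gower, Goldfarb and Richt\'arik tracks the inverse Hessian from minibatches much smaller than the dimension $d$, without damping and with bounds free of the condition number. We store the factor of the metric in full and take the $q$ sketch columns from a fixed partition. We assume that the whitened Hessian samples have $2p$ bounded moments, that their noise is spread over almost all directions, and that the Hessian changes little during a sweep through the columns. Batches of size $b\gtrsim q\log d$ then suffice. After one sweep from any initial matrix, the condition number of the preconditioned Hessian is at most $d^{2/p}$ times a polynomial in $q$ and $d/b$. Under further affine-invariant regularity assumptions, the update combined with SVRG converges linearly with high probability, at a rate independent of the condition number. For Gaussian least squares we find the exact law of the spectrum after one sweep: it is that of a subsampled Newton matrix built from $b+d-q$ examples. There the expected trace stays bounded exactly when $b\ge q+2$, whereas Gaussian sketches need $b\ge d+2$ even on isotropic data.
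\end{abstract}

\section{Introduction}

We study what a stochastic quasi-Newton method learns about curvature when it is applied to the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with convex, twice continuously differentiable $f_i$. The method takes steps
\[
x_{t+1}=x_t-\eta H_tg_t,
\]
where $g_t$ is a stochastic gradient and the \emph{metric} $H_t$ is meant to approximate $\He(x_t)^{-1}$.

Gower, Goldfarb and Richt\'arik~\cite{GGR} obtain $H_t$ from the Hessian $A_t=\He_{T_t}(x_t)$ of an average over a batch $T_t$ of $b$ examples, and from a sketching matrix $D_t\in\R^{d\times q}$. With $Y_t=A_tD_t$ and $\Delta_t=(D_t^TY_t)^{-1}$, their update is
\begin{equation}\label{eq:bfgs}
H_t=V_tH_{t-1}V_t^T+D_t\Delta_tD_t^T,\qquad V_t\eqdef I-D_t\Delta_tY_t^T.
\end{equation}
Their \emph{self-conditioning} sketch forms $D_t$ from $q$ columns of a factor of $H_{t-1}$. They expected $H_t$ to follow the inverse Hessian, but their analysis does not show this. It compares $H_t$ with the identity, through a bound of order $(1+\sqrt\kappa)^{2M}$ after $M$ updates, where $\kappa$ is the condition number. The resulting guarantee is weaker than the one for $H_t=I$.

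There is a real obstacle. For a linear model with $b\ll d$, the matrix $A_t$ has rank at most $b$ and is far from the Hessian. Sampling noise makes the projection $V_t$ oblique, so that it can multiply a squared length by about $1+q/b$. At least $d/q$ updates are needed to probe every direction, and over so many updates these factors compound to roughly $e^{d/b}$. With Gaussian sketches, exponential growth does occur (Theorem~\ref{thm:obliv}).

We show that self-conditioning prevents this growth when the noise is well spread. Each update replaces $q$ columns of a factor of $H_t^{-1}$. Fix a time, and consider only the columns that will still be present then, in the order of their creation. The noise that tilts a new block towards the earlier ones also pushes it into the $k$ dimensions that they do not span. This turns the factor $1+q/b$ into about $1+q/(b+k)$, and the product over $k=q,2q,\dots,d$ is only about $1+d/b$.

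\subsection{Contributions}

All results concern the update with full memory. For the self-conditioning sketch, the columns are drawn in blocks from a fixed partition. When $q=1$ this is the column sampling rule of~\cite{GGR}.

\paragraph{(a) Tracking with small batches.} Suppose that the whitened Hessian samples have $2p$ bounded moments and well-spread noise (Assumption~\ref{ass:noise}), and that the Hessian changes by a small multiple of $b^{-1/2}$ during a sweep. If $b\gtrsim q\log(d/\delta)$, then once every block has been updated, the condition number of the preconditioned Hessian is
\[
O\left(q^2(d/\delta)^{2/p}(1+d/b)^{1+\theta+\varepsilon}\right)
\]
with probability at least $1-3\delta$ (Theorem~\ref{thm:track}). Here $\varepsilon>0$ is arbitrary and $\theta\ge1$ measures the anisotropy of the noise. Neither the bound nor the time needed to reach it depends on $\kappa$ or on $H_0$, even logarithmically.

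\paragraph{(b) Convergence without the condition number.} We combine the update with SVRG~\cite{JZ}, as in~\cite{GGR}. Under affine-invariant regularity conditions on a sublevel set (Assumption~\ref{ass:obj}) and with a sufficiently small $H_0$, each outer iteration halves the error with high probability (Theorem~\ref{thm:conv}). The stepsize is constant, and the length of the inner loop depends on neither $n$ nor $\kappa$. We verify the assumptions for least squares, and for logistic regression on bounded sublevel sets, on large samples whose features are an arbitrary invertible linear image of independent bounded variables (Proposition~\ref{prop:ex}).

\paragraph{(c) An exact law.} For Gaussian least squares and every $b\ge q$, the spectrum of the preconditioned Hessian is exactly inverse Wishart with $b+d-q$ degrees of freedom as soon as every block has been updated (Theorem~\ref{thm:exact}). Its trace has finite mean if and only if $b\ge q+2$. This model has $\theta=1$, and it shows that the power $(d/b)^2$ in (a) is necessary.

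\paragraph{(d) The need for adaptive sketches.} In the same model, no sketching rule that is independent of the data can forget an arbitrary initial matrix, in the mean, when $b\le d$. On isotropic data, Gaussian sketches have bounded expected trace if and only if $b\ge d+2$, and they diverge almost surely if $b\le d-2$ (Theorem~\ref{thm:obliv}).

\subsection{Background and Related Work}

Stochastic BFGS methods begin with~\cite{SYG}. Their analyses control the metric by regularization~\cite{MR}, by damping~\cite{WMGL}, or by limiting the memory and assuming that every batch Hessian is uniformly positive definite~\cite{BHNS,MNJ,GGR,ZHT}. See~\cite{KPCG} for a recent account of such safeguards. These arguments bound $H_t$ relative to the identity, so they do not show that it improves the conditioning.

The self-conditioning sketch was introduced in~\cite{GR} for inverting a fixed matrix, and the factored update comes from~\cite{GST}. Rates for randomized BFGS in optimization appear in~\cite{KGRR}. The closest earlier results are those of Lin, Ye and Zhang~\cite{LYZ} and, for blocks, Liu, Chen and Luo~\cite{LCL}. They show that random directions scaled by a factor of the metric contract its error at a rate free of $\kappa$. They use products with the exact Hessian, so the instability described above does not arise in their setting.

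Rates free of $\kappa$ are also known for subsampled Newton methods, which invert a batch Hessian that is itself a good approximation~\cite{RM,Der}. Small batches can be used if they are averaged~\cite{NDM} or enter with decreasing weights~\cite{GPS}. We do not claim a lower complexity than these methods. Our subject is the BFGS update itself, which fits each new batch exactly.

Our tools have classical sources. The column form of the update is a case of the product form of BFGS~\cite{BGG}; see also~\cite{Pow}. The Gaussian computation is a block version of Bartlett's decomposition~\cite{Bar,Mui}. We bound small-ball probabilities by characteristic functions, following Esseen~\cite{Ess}, and Lemma~\ref{lem:trace} is an elementary relative of the trace inequalities in~\cite{JX}.

\section{Self-Conditioning Block BFGS Update}\label{sec:update}

Let $q$ divide $d$, and fix a partition of $\{1,\dots,d\}$ into \emph{blocks} of size $q$. For a block $J$, let $I_{:J}$ hold the corresponding columns of the identity. We maintain an invertible matrix $L_t$ with $H_t=L_tL_t^T$. Given a block $J_t$, the self-conditioning update of~\cite{GGR} is
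\begin{equation}\label{eq:fact}
D_t=L_{t-1}I_{:J_t},\qquad L_t=V_tL_{t-1}+D_t\Delta_t^{1/2}I_{:J_t}^T.
\end{equation}
Since $V_tD_t=0$, this agrees with~\eqref{eq:bfgs}. If $D_t^TY_t$ is singular we set $L_t=L_{t-1}$.

The update is affine invariant. If each $A_t$ is replaced by $S^TA_tS$ and $L_0$ by $S^{-1}L_0$, for an invertible $S$, then each $L_t$ is replaced by $S^{-1}L_t$. In proofs we may therefore take any one positive definite Hessian to be the identity.

\begin{lemma}\label{lem:col}
Let $F_t=L_t^{-T}$, so that $H_t^{-1}=F_tF_t^T$. The columns of $F_{t-1}$ outside $J_t$ are orthogonal to the range of $D_t$. If $D_t^TY_t$ is invertible, then $F_t$ is obtained from $F_{t-1}$ by replacing the columns in $J_t$ with $Y_t\Delta_t^{1/2}$.
\end{lemma}
\begin{proof}
The first claim follows from $D_t^TF_{t-1}=I_{:J_t}^T$. Transposing~\eqref{eq:fact} gives
\[
L_t^T=L_{t-1}^T(I-Y_t\Delta_tD_t^T)+I_{:J_t}\Delta_t^{1/2}D_t^T.
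\]
For $l\notin J_t$, this matrix maps column $l$ of $F_{t-1}$ to the $l$th coordinate vector. It maps $Y_t\Delta_t^{1/2}$ to $I_{:J_t}$.
\end{proof}

\paragraph{Surviving columns.} Fix a horizon $N$, and fix the blocks $J_1,\dots,J_N$ in advance. Let $t_1<\dots<t_r$ be the times at which a block is chosen for the last time. Let $U_j\in\R^{d\times q}$ be an orthonormal basis of the range of $D_{t_j}$, and put
\[
Z_j=A_{t_j}U_j,\qquad G_j=U_j^TZ_j.
\]
Let $E_0$ consist of the columns of $F_0$ in blocks that are never chosen; it may be empty. As long as the matrices $G_j$ are invertible, define
\begin{equation}\label{eq:E}
E_j=\big[E_{j-1},\;Z_jG_j^{-1/2}\big].
\end{equation}
The matrices $Z_jG_j^{-1/2}$ and $Y_{t_j}\Delta_{t_j}^{1/2}$ differ by an orthogonal factor on the right. Up to such factors, Lemma~\ref{lem:col} shows that $E_{j-1}$ consists of columns of $F_{t_j-1}$ outside $J_{t_j}$, and that $E_r$ consists of all the columns of $F_N$. Hence every $E_j$ has full column rank, and
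\begin{equation}\label{eq:key}
E_{j-1}^TU_j=0,\qquad E_rE_r^T=H_N^{-1}.
\end{equation}
Let $P_j$ be the orthogonal projection onto the complement of the range of $E_{j-1}$. Then
\[
P_jU_j=U_j,\qquad k_j\eqdef\rank P_j=(r-j+1)q.
\]
Because the blocks were fixed in advance, $E_{j-1}$, $U_j$ and $P_j$ are all determined before the batch at time $t_j$ is drawn. The updates at other times affect $E_j$ only through the directions $U_j$ and the points $x_{t_j}$.

\section{Self-Conditioning Block BFGS Method}

Algorithm~\ref{alg} is the method of~\cite{GGR} with the update~\eqref{eq:fact}, and with the last inner iterate taken as the next outer iterate. We number the inner iterations consecutively. Batches are drawn uniformly with replacement, all draws are independent, and $f_S$ denotes the average of the $f_i$ over a batch $S$.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE {\bf inputs:} $w_0$, invertible $L_0$, stepsize $\eta$, batch sizes $b$ and $s$, inner loop length $m$
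\STATE Set $x_1=w_0$
\FOR{$j=0,1,2,\dots$}
\STATE Evaluate $\nabla f(w_j)$
\FOR{$t=jm+1,\dots,(j+1)m$}
\STATE Draw a uniformly random block $J_t$ and a batch $T_t$ of size $b$
\STATE Obtain $L_t$ from~\eqref{eq:fact} with $A_t=\He_{T_t}(x_t)$
\STATE Draw a batch $S_t$ of size $s$ and set $g_t=\nabla f_{S_t}(x_t)-\nabla f_{S_t}(w_j)+\nabla f(w_j)$
\STATE Set $x_{t+1}=x_t-\eta L_tL_t^Tg_t$
\ENDFOR
\STATE Set $w_{j+1}=x_{(j+1)m+1}$
\ENDFOR
\end{algorithmic}
\caption{Self-Conditioning Block BFGS Method}\label{alg}
\end{algorithm}

An inner iteration uses $2s$ component gradients, $qb$ component Hessian-vector products and $O(d^2q)$ operations on the factor.

\section{Convergence}

We first bound the metric and then the iterates. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\xi}_{L^p}=(\E|\xi|^p)^{1/p}$. The index $i$ is uniform on $\{1,\dots,n\}$. Section~\ref{sec:metric} applies equally when $i$ is drawn from an infinite population.

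\subsection{Bounds on the Metric}\label{sec:metric}

Fix an integer $p\ge2$ and constants $K,\theta\ge1$. The following is a condition on a point $x$.

\begin{assumption}\label{ass:noise}
The Hessian $\He(x)$ is positive definite. With
\[
X=\He(x)^{-1/2}\,\He_i(x)\,\He(x)^{-1/2},
\]
there is a number $\nu=\nu(x)\in[1/K,K]$ such that, for every unit vector $u$,
\begin{enumerate}
\item[(a)] $\norm{u^TXu}_{L^{2p}}\le K$;
\item[(b)] $\E(v^TXu)^2\le\theta\nu$ for every unit vector $v\perp u$;
\item[(c)] $\E\norm{PXu}^2\ge\nu(\rank P-K)$ for every orthogonal projection $P$ with $Pu=0$.
\end{enumerate}
\end{assumption}

Condition (c) is what we mean by well-spread noise. Condition (b) follows from (a) with $\theta=K^3$, so it only serves to fix an exponent. The assumption places no restriction on the spectrum of $\He(x)$, and the matrices $\He_i(x)$ may have rank one. For least squares with centered Gaussian features of any covariance, it holds with $\nu=\theta=1$.

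The proof uses two lemmas, which are proved in Sections~\ref{sec:pfbatch} and~\ref{sec:pftrace}.

\begin{lemma}\label{lem:batch}
Let $\alpha\in(0,1/10]$, and let $C_0$ be sufficiently large in terms of $p,K,\theta,\alpha$. Suppose that $x$ satisfies Assumption~\ref{ass:noise}, that $\delta\in(0,1/2]$, and that
\[
b\ge C_0q\log(d/\delta),\qquad\norm{\He(x)-I}\le\frac1{C_0\sqrt b}.
\]
Fix $U\in\R^{d\times q}$ with orthonormal columns. For a random batch $T$ of size $b$, let $Z=\He_T(x)U$ and $G=U^TZ$. The following hold, with $C$ depending only on $p$ and $K$.
\begin{enumerate}
\item[(i)] If $W\succeq0$ and $WU=0$, then
\[
\E\tr(Z^TWZ)\le(1+\alpha)\theta\nu\frac qb\tr W,\qquad\norm{\tr(Z^TWZ)}_{L^p}\le C\frac qb\tr W.
\]
\item[(ii)] $\E\tr G\le(1+\alpha)q$, $\ \norm{\tr G}_{L^p}\le Cq$, and $\norm{\tr(Z^TZ)}_{L^p}\le Cq(1+d/b)$.
\item[(iii)] If $P$ is an orthogonal projection of rank $k$ with $PU=U$, then with probability at least $1-\delta/d$,
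\begin{equation}\label{eq:good}
G\succeq\tfrac12I\qquad\text{and}\qquad Z^TPZ\succeq(1-\alpha)(1+\nu k/b)I.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:trace}
For each integer $l\ge2$ and each $\alpha>0$ there is a constant $C$ such that all $S,R\succeq0$ satisfy
\[
\tr\big((S+R)^l\big)\le\tr(S^l)+(1+\alpha)\,l\tr(S^{l-1}R)+C(\tr R)^l.
\]
\end{lemma}

In the next theorem the points $x_t$ may be chosen adaptively. We require only that each batch $T_t$ be independent of $x_1,\dots,x_t$ and the earlier batches.

\begin{theorem}\label{thm:track}
For each $\varepsilon\in(0,1]$ there is a constant $C_0=C_0(p,K,\theta,\varepsilon)\ge1$ with the following property. Let $\delta\in(0,1/2]$ and $b\ge C_0q\log(d/\delta)$, and put
\begin{equation}\label{eq:Gg}
\Gamma=C_0\,q\,d^{1/p}(1+d/b)^{\theta+\varepsilon},\qquad\gamma^{-1}=C_0\,q\,d^{1/p}(1+d/b).
\end{equation}
Fix $x_1$, an invertible $L_0$ and blocks $J_1,\dots,J_N$, and write $\bar A=\He(x_1)$. Suppose that almost surely each of $x_1,\dots,x_N$ satisfies Assumption~\ref{ass:noise} and
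\begin{equation}\label{eq:drift}
\norm{\bar A^{-1/2}\He(x_t)\bar A^{-1/2}-I}\le\frac1{C_0\sqrt b}.
\end{equation}
Run~\eqref{eq:fact} and let $\hat H=\bar A^{1/2}H_N\bar A^{1/2}$. If every block occurs among $J_1,\dots,J_N$, then there is an event $\cE$, determined by the points and batches, such that $\Prob(\cE)\ge1-\delta$ and
\begin{equation}\label{eq:track}
\E\big[\one_\cE\tr(\hat H^{p})\big]\le\Gamma^p,\qquad\E\big[\one_\cE\tr(\hat H^{-p})\big]\le\gamma^{-p}.
\end{equation}
If $\tr(H_0\bar A)\le1$, the first bound holds even when some blocks do not occur.
\end{theorem}

By Markov's inequality, \eqref{eq:track} gives
\[
\delta^{1/p}\gamma\,\bar A^{-1}\preceq H_N\preceq\delta^{-1/p}\,\Gamma\bar A^{-1}
\]
with probability at least $1-3\delta$. Since $L_0$ is arbitrary, the theorem can be applied to the last sweep of a run of any length.

\begin{proof}
We may take $\bar A=I$. Choose $\alpha\le1/10$ so that
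\[
\theta'\eqdef\frac{1+\alpha}{1-\alpha}\,\theta\qquad\text{and}\qquad\bar\theta\eqdef(1+\alpha)\theta'
\]
satisfy $\bar\theta\le\theta+\varepsilon$. Constants $C$ depend only on $p,K,\theta,\varepsilon$, and not on the choice of $C_0$.

We use the surviving columns of Section~\ref{sec:update}. Let $\cE_j$ be the event that~\eqref{eq:good} holds at times $t_1,\dots,t_j$, with the projections $P_1,\dots,P_j$, and let $\cE=\cE_r$. Lemma~\ref{lem:batch}(iii) gives $\Prob(\cE)\ge1-\delta$. Write $\E_j$ for expectation conditional on everything that precedes the batch at time $t_j$.

\medskip\noindent\emph{One step.} Let $W_j$ be the pseudoinverse of $E_jE_j^T$, so that $W_r=H_N$. Its nonzero eigenvalues are those of $Q_j=(E_j^TE_j)^{-1}$. Block inversion of the Gram matrix of~\eqref{eq:E} gives $Q_j=S+R$, where
\[
S=\begin{pmatrix}Q_{j-1}&0\\0&0\end{pmatrix},\qquad
R=\begin{pmatrix}-Q_{j-1}E_{j-1}^TZ_j\\G_j^{1/2}\end{pmatrix}(Z_j^TP_jZ_j)^{-1}\begin{pmatrix}-Q_{j-1}E_{j-1}^TZ_j\\G_j^{1/2}\end{pmatrix}^T.
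\]
We have $E_{j-1}Q_{j-1}^{l+1}E_{j-1}^T=W_{j-1}^l$ for $l\ge1$. Put $h_j=b/K+k_j$, so that $1+\nu k_j/b\ge\nu h_j/b$ for $\nu=\nu(x_{t_j})$. On $\cE_j$ it follows that
\begin{align*}
\tr R&\le\frac{b}{(1-\alpha)\nu h_j}\Big(\tr(Z_j^TW_{j-1}Z_j)+\tr G_j\Big),\\
\tr(S^{p-1}R)&\le\frac{b}{(1-\alpha)\nu h_j}\tr(Z_j^TW_{j-1}^pZ_j).
\end{align*}
By~\eqref{eq:key} we have $W_{j-1}U_j=0$, so Lemma~\ref{lem:batch}(i) applies. Define $\psi_j=\one_{\cE_j}(Kb+\tr W_j)$. Using also Lemma~\ref{lem:batch}(ii), we obtain
\begin{gather}
\E_j\big[\one_{\cE_j}\tr R\big]\le\frac{\theta'q}{h_j}\psi_{j-1},\qquad
\E_j\big[\one_{\cE_j}(\tr R)^p\big]\le\Big(\frac{Cq}{h_j}\psi_{j-1}\Big)^p,\label{eq:s1}\\
\E_j\big[\one_{\cE_j}\tr(S^{p-1}R)\big]\le\frac{\theta'q}{h_j}\one_{\cE_{j-1}}\tr(W_{j-1}^p).\label{eq:s2}
\end{gather}

\medskip\noindent\emph{The trace.} If every block occurs, then $W_0=0$. Otherwise $Q_0$ is the inverse of a principal submatrix of $F_0^TF_0$. It is therefore dominated by the corresponding principal submatrix of $(F_0^TF_0)^{-1}=L_0^TL_0$, and $\tr W_0\le\tr H_0\le1$. In both cases $\psi_0\le2Kb$.

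We have $\psi_j\le\psi_{j-1}+\one_{\cE_j}\tr R$. Expand the $p$th power and use~\eqref{eq:s1}. The ratio $q/h_j\le Kq/b$ is small when $C_0$ is large, so
\[
\E_j\psi_j^p\le\Big(1+\frac{p\theta'q}{h_j}+\frac{Cq^2}{h_j^2}\Big)\psi_{j-1}^p\le\Big(1+\frac{p\bar\theta q}{h_j}\Big)\psi_{j-1}^p.
\]
Consequently
\begin{equation}\label{eq:psi}
\E\psi_j^p\le(2Kb)^p\pi_j,\qquad\pi_j\eqdef\exp\Big(p\bar\theta\sum_{l=1}^j\frac q{h_l}\Big).
\end{equation}
The ranks $k_l$ are the distinct numbers $q,2q,\dots,rq$, all at most $d$. Hence
\begin{equation}\label{eq:pi}
\pi_r\le\exp\Big(p\bar\theta\int_0^d\frac{dk}{b/K+k}\Big)=(1+Kd/b)^{p\bar\theta}.
\end{equation}

\medskip\noindent\emph{The first bound.} Let $y_j=\E[\one_{\cE_j}\tr(W_j^p)]$. Lemma~\ref{lem:trace}, together with \eqref{eq:s1}, \eqref{eq:s2} and~\eqref{eq:psi}, gives
\[
y_j\le\Big(1+\frac{p\bar\theta q}{h_j}\Big)y_{j-1}+C\Big(\frac qb\Big)^p\E\psi_{j-1}^p\le\frac{\pi_j}{\pi_{j-1}}y_{j-1}+Cq^p\pi_j.
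\]
Divide by $\pi_j$ and sum over $j$. Since $y_0\le1$ and $r\le d$, we get $y_r\le Cdq^p\pi_r$. With~\eqref{eq:pi}, this is the first bound in~\eqref{eq:track}.

\medskip\noindent\emph{The second bound.} Now $E_0$ is empty. Let $B_j=E_jE_j^T$. Then $B_{j-1}U_j=0$, and on $\cE_j$ we have
\[
0\preceq B_j-B_{j-1}=Z_jG_j^{-1}Z_j^T\preceq2Z_jZ_j^T.
\]
Put $\mu_l=\max_j\E[\one_{\cE_j}\tr(B_j^l)]$. Lemma~\ref{lem:batch}(ii) gives $\mu_1\le Cd(1+d/b)$. For $2\le l\le p$, apply Lemma~\ref{lem:trace}, and then Lemma~\ref{lem:batch} with $W=B_{j-1}^{l-1}$. Summing over the $d/q$ steps yields
\[
\mu_l\le\frac dq\Big(C\frac qb\,\mu_{l-1}+Cq^l(1+d/b)^l\Big).
\]
By induction, $\mu_p\le Cdq^{p-1}(1+d/b)^p$. Since $B_r=H_N^{-1}$, the proof is complete.
\end{proof}

\subsection{Linear Convergence}

Let $w_*$ be a minimizer of $f$, and put
\[
\phi(x)=f(x)-f(w_*),\qquad\phi_j=\phi(w_j),\qquad\cX=\{x:\phi(x)\le2\phi_0\}.
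\]
Algorithm~\ref{alg} is affine invariant, so we may state our conditions in coordinates that the algorithm does not know.

\begin{assumption}\label{ass:obj}
Every $x\in\cX$ satisfies Assumption~\ref{ass:noise}. In coordinates in which $\He(w_0)=I$, we have $\He(x)\succeq I/K$ on $\cX$. In the same coordinates, there is $\omega\ge0$ such that
\[
\norm{u^T\He_i(x)u}_{L^2}\le K\norm u^2,\qquad\norm{\He(x)-\He(x')}\le\omega\norm{x-x'}
\]
for all $x,x',u\in\R^d$.
\end{assumption}

For quadratic $f_i$ this reduces to Assumption~\ref{ass:noise}, with $\omega=0$.

\begin{theorem}\label{thm:conv}
Suppose that Assumption~\ref{ass:obj} holds and that $\tr(H_0\He(w_0))\le1$. Let $C_0,\gamma,\Gamma$ be as in Theorem~\ref{thm:track}. Let $\rho\in(0,1/2]$ and $\tau=\lceil(d/q)\log(dm/\rho)\rceil$. There is a constant $C_1=C_1(p,K,\theta,\varepsilon)$ such that, if $b\ge C_0q\log(dm/\rho)$, $m\ge2\tau$ and
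\begin{equation}\label{eq:param}
\eta m\ge\frac{16K^2}{\rho\gamma},\qquad
\eta^2m\le\frac{\rho}{C_1\Gamma^2(1+d/s)(1+\omega^2\phi_0b\tau)},
\end{equation}
then for every $k\ge1$ Algorithm~\ref{alg} satisfies
\[
\Prob\Big(f(w_j)-f(w_*)\le2^{-j}\big(f(w_0)-f(w_*)\big)\text{ for all }j\le k\Big)\ge1-5k\rho.
\]
\end{theorem}

\begin{proof}
Take $\He(w_0)=I$. Then $\He\preceq KI$ everywhere, and $f$ is $1/K$-strongly convex on the convex set $\cX$. So for $x\in\cX$,
\begin{equation}\label{eq:sc}
\norm{x-w_*}^2\le2K\phi(x),\qquad 2\phi(x)/K\le\norm{\nabla f(x)}^2\le2K\phi(x).
\end{equation}
Let $\sigma^{-1}=4K^2C_0^2(1+\omega^2\phi_0b\tau)$. For a time $t$ in outer iteration $j$, consider the inequalities
\begin{equation}\label{eq:reg}
\phi(x_t)\le2\phi_j,\qquad\sum_{l=jm+1}^{t-1}\norm{x_{l+1}-x_l}^2\le\sigma\phi_j.
\end{equation}
Say that outer iteration $j$ \emph{succeeds} if these hold for $jm<t\le(j+1)m+1$ and $\phi_{j+1}\le\phi_j/2$. For $jm<t\le(j+1)m$, let $\cR_t$ be the event that all earlier outer iterations succeed and that~\eqref{eq:reg} holds at times $jm+1,\dots,t$. These events decrease with $t$, and $\cR_t$ is determined by $x_1,\dots,x_t$. We show that the first failure occurs at any given $j$ with probability at most $5\rho$.

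\medskip\noindent\emph{The metric.} Fix $t$, and let $t_0=\max\{1,t-\tau+1\}$. The window $[t_0,t]$ meets at most two outer iterations. For $l$ in this window, on $\cR_l$ we have $x_l\in\cX$, and $\norm{x_l-x_{t_0}}^2\le2\tau\sigma\phi_0$ by Cauchy--Schwarz. By the choice of $\sigma$, the point $x_l$ then satisfies~\eqref{eq:drift} with $\bar A=\He(x_{t_0})$.

On $\cR_{t_0}$, condition on the past before time $t_0$ and on the blocks in the window. Apply Theorem~\ref{thm:track}, with $\delta=\rho/m$, to the points that equal $x_l$ on $\cR_l$ and $x_{t_0}$ otherwise. The resulting metric equals $H_t$ on $\cR_t$. If $t\ge\tau$, the window misses some block with probability at most $de^{-\tau q/d}\le\rho/m$. If $t<\tau$, we use the last sentence of the theorem.

We obtain an event $\cR_t'\subseteq\cR_t$, determined before $S_t$ is drawn, with $\Prob(\cR_t\setminus\cR_t')\le2\rho/m$. Its indicator $\chi_t$ satisfies
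\begin{equation}\label{eq:Ht}
\E\big[\chi_t\norm{H_t}^2\big]\le K^2\Gamma^2\quad(t\ge1),\qquad\E\big[\chi_t\norm{H_t^{-1}}\big]\le K/\gamma\quad(t\ge\tau).
\end{equation}

\medskip\noindent\emph{The gradient noise.} Smoothness gives
\begin{equation}\label{eq:desc}
\phi(x_{t+1})\le\phi(x_t)-\eta\nabla f(x_t)^TH_t\nabla f(x_t)+\xi_t+\frac K2\norm{x_{t+1}-x_t}^2,
\end{equation}
where $\xi_t=-\eta\nabla f(x_t)^TH_t(g_t-\nabla f(x_t))$. Since $\He_i\succeq0$, Assumption~\ref{ass:obj} implies $\norm{v^T\He_i(x)u}_{L^2}\le K\norm u\norm v$. Integrating along the segment from $w_j$ to $x_t$ shows that the conditional covariance of $g_t$ is at most $K^2\norm{x_t-w_j}^2I/s$. Hence \eqref{eq:sc}, \eqref{eq:reg} and~\eqref{eq:Ht} give
\[
\E\big[(\chi_t\xi_t/\phi_j)^2\big]\le C\eta^2\Gamma^2,\qquad
\E\big[\chi_t\norm{x_{t+1}-x_t}^2/\phi_j\big]\le C\eta^2\Gamma^2(1+d/s).
\]
If $\phi_j=0$, the iterates stay at $w_*$ and we read these ratios as zero. The variables $\chi_t\xi_t/\phi_j$ are martingale differences.

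From now on all sums run over outer iteration $j$. Use Kolmogorov's and Markov's inequalities, together with~\eqref{eq:param} and~\eqref{eq:Ht}. For large $C_1$, each of the following fails with probability at most $\rho$:
\begin{equation}\label{eq:three}
\max_t\Big|\sum_{l\le t}\chi_l\xi_l\Big|\le\frac{\phi_j}{16},\qquad
\sum_t\chi_t\norm{x_{t+1}-x_t}^2\le\sigma\phi_j,\qquad
\sum_{t\ge\tau}\chi_t\norm{H_t^{-1}}\le\frac{Km}{\rho\gamma}.
\end{equation}
Outside a further event of probability at most $2\rho$, none of the events $\cR_t\setminus\cR'_t$ occurs in this outer iteration.

\medskip\noindent\emph{The decrease.} Assume all of this, and that the earlier outer iterations succeeded. Note that $K\sigma/2\le1/8$. Induction on $t$, using~\eqref{eq:desc} and~\eqref{eq:three}, shows that every $\chi_t$ equals one and that~\eqref{eq:reg} holds throughout. Summing~\eqref{eq:desc} from any time $t$ onwards then gives
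\begin{equation}\label{eq:end}
\phi_{j+1}\le\phi(x_t)+\frac{\phi_j}4-\eta\sum_{l\ge t}\nabla f(x_l)^TH_l\nabla f(x_l).
\end{equation}
If $\phi(x_t)\le\phi_j/4$ for some $t$, then $\phi_{j+1}\le\phi_j/2$, as required.

Suppose instead that $\phi(x_t)>\phi_j/4$ for every $t$; in particular $\phi_j>0$. At least $m/2$ of the times satisfy $t\ge\tau$. So \eqref{eq:sc}, \eqref{eq:three}, Cauchy--Schwarz and~\eqref{eq:param} give
\[
\eta\sum_t\nabla f(x_t)^TH_t\nabla f(x_t)\ge\frac{\eta\phi_j}{2K}\sum_{t\ge\tau}\frac1{\norm{H_t^{-1}}}\ge\frac{\eta\phi_j}{2K}\cdot\frac{(m/2)^2\rho\gamma}{Km}\ge2\phi_j.
\]
Then~\eqref{eq:end} at $t=jm+1$ makes $\phi_{j+1}$ negative, which is impossible.
\end{proof}

A stepsize satisfying~\eqref{eq:param} exists once
\[
m\ge256K^4C_1\,\rho^{-3}(\Gamma/\gamma)^2(1+d/s)(1+\omega^2\phi_0b\tau).
\]
For example, take $q=s=1$, $\rho=\delta/(5k)$ and $b=\lceil C_0\log(dm/\rho)\rceil$. For fixed $p,K,\theta$, the error is then reduced by the factor $2^{-k}$, with probability at least $1-\delta$, after
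\[
nk+\mathrm{poly}\big(d,\ k/\delta,\ \omega^2\phi_0\big)
\]
component gradients and Hessian-vector products. Any sufficiently small multiple of the identity can serve as $H_0$, and making it smaller does not affect this bound.

The next result, proved in Section~\ref{sec:pfex}, gives finite sums that satisfy our assumptions with fixed constants and arbitrarily large condition number.

\begin{proposition}\label{prop:ex}
Let $a_i=\Sigma^{1/2}z_i$, where $\Sigma\succ0$ is arbitrary. Suppose that $z_1,\dots,z_n$ are i.i.d., with independent coordinates of mean zero, variance one and absolute value at most $K_0$. Let $f_i(x)=\ell_i(a_i^Tx)$, with either the squared loss or the logistic loss with labels $\pm1$.

Given $p\ge2$, $R\ge1$ and $\iota>0$, there are constants $K,\theta,\omega,C$, depending only on $K_0,p,R,\iota$, such that for $n\ge Cd^C$ the following holds with probability at least $1-e^{-d}$.
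\begin{enumerate}
\item[(i)] For the squared loss, Assumptions~\ref{ass:noise} and~\ref{ass:obj} hold everywhere. If the coordinates have fourth moments at most $3$, one may take $\theta=1+\iota$.
\item[(ii)] For the logistic loss, Assumption~\ref{ass:noise} holds on $\{x:x^T\Sigma x\le R^2\}$. Assumption~\ref{ass:obj} holds whenever $f$ has a minimizer and $\cX$ lies in this set.
\end{enumerate}
\end{proposition}

\section{Gaussian Data}

In this section the batch Hessians are
\begin{equation}\label{eq:gauss}
A_t=\frac1b\sum_{i=1}^ba_{t,i}a_{t,i}^T,\qquad a_{t,i}\sim N(0,\Sigma)\text{ independently},
\end{equation}
with $\Sigma\succ0$ and $b\ge q$. The initial matrix is deterministic. Let $\mathcal W_l(k)$ be the Wishart law of $\Xi\Xi^T$, where $\Xi$ is an $l\times k$ standard Gaussian matrix.

We use two standard facts about $W\sim\mathcal W_l(k)$ with $k\ge l$~\cite[Chapter 3]{Mui}. First, $\E W^{-1}=I/(k-l-1)$ if $k\ge l+2$, and $\E\tr W^{-1}=\infty$ otherwise. Second, if $\xi$ is an independent standard Gaussian vector, then $\xi^TW^{-1}\xi$ is distributed as a ratio $\chi^2_l/\chi^2_{k-l+1}$ of independent variables.

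\subsection{Self-conditioning sketches}

\begin{theorem}\label{thm:exact}
In the model~\eqref{eq:gauss}, run~\eqref{eq:fact} from any invertible $L_0$, with a fixed sequence $J_1,\dots,J_N$ that contains every block. Then the eigenvalues of $H_N\Sigma$ have the same joint law as those of $bW^{-1}$, where $W\sim\mathcal W_d(b+d-q)$. In particular,
\[
\E\tr(H_N\Sigma)=\frac{bd}{b-q-1}\quad\text{if }b\ge q+2,
\]
and the expectation is infinite otherwise.
\end{theorem}

\begin{proof}
Take $\Sigma=I$, and condition on the past before time $t_j$. Write $A_{t_j}=\Xi\Xi^T/b$, with $\Xi\in\R^{d\times b}$ standard Gaussian. Then $bG_j\sim\mathcal W_q(b)$ is almost surely invertible, and
\[
\sqrt b\,Z_jG_j^{-1/2}=\Xi O,\qquad O\eqdef\Xi^TU_j(bG_j)^{-1/2}.
\]
The matrix $O$ has orthonormal columns and depends only on $U_j^T\Xi$. So the component of $\Xi O$ orthogonal to $U_j$ is standard Gaussian and independent of $G_j$, while $U_j^T\Xi O=(bG_j)^{1/2}$.

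Let $S_j=bE_j^TE_j$. Since $E_{j-1}^TU_j=0$, the matrix $S_j$ extends $S_{j-1}$ as follows. Its new off-diagonal block $\sqrt bE_{j-1}^T\Xi O$ has independent $N(0,S_{j-1})$ columns. Independently of this block, its Schur complement is
\[
O^T\Xi^TP_j\Xi O=bG_j+O^T\Xi^T(P_j-U_jU_j^T)\Xi O\sim\mathcal W_q(b+k_j-q).
\]
Here $b+k_j-q=(b+d-q)-(j-1)q$. These are exactly the conditional laws that arise when $q$ columns are appended to a standard Gaussian matrix with $b+d-q$ rows and $(j-1)q$ columns. By induction, $S_r\sim\mathcal W_d(b+d-q)$. By~\eqref{eq:key}, $S_r/b$ has the same eigenvalues as $H_N^{-1}$.
\end{proof}

Up to a scalar, the spectrum is thus the one obtained by preconditioning with the inverse of a batch Hessian on $b+d-q$ examples, even when every $A_t$ is singular.

The theorem also limits any improvement of Theorem~\ref{thm:track}. Put $k=b+d-q$ and $l=b-q+1$, and suppose that $l\le k/2$. By Szarek~\cite{Sza}, the $l$th smallest singular value of a $k\times k$ standard Gaussian matrix is at most $Cl/\sqrt k$, except with probability $Ce^{-cl^2}$. By interlacing, this bounds the smallest singular value of its first $d$ columns. Their largest singular value is at least of order $\sqrt k$. So the condition number of $\Sigma^{1/2}H_N\Sigma^{1/2}$ is at least of order $(d/b)^2$, with probability tending to one as $l\to\infty$. For fixed $q$ and $\theta=1$, Theorem~\ref{thm:track} matches this up to a factor $O(d^{2/p+\varepsilon})$.

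\subsection{Sketches independent of the data}

\begin{theorem}\label{thm:obliv}
In the model~\eqref{eq:gauss}, let $q<d$, and run~\eqref{eq:bfgs} from $H_0\succ0$ with a sequence of rank-$q$ sketches that is independent of the batches.
\begin{enumerate}
\item[(i)] For every $t$,
\[
\big(\E\tr(H_t\Sigma)\big)^2\ge\big(\tr(H_0\Sigma)\big)^2-(b-1)\tr\big((H_0\Sigma)^2\big).
\]
\item[(ii)] Let $\Sigma=I$, and let the sketches be independent standard Gaussian matrices. Then $\sup_t\E\tr H_t<\infty$ if and only if $b\ge d+2$. If $b\le d-2$, then almost surely $\liminf_t t^{-1}\log\norm{H_t}>0$.
\end{enumerate}
\end{theorem}

If $H_0\Sigma=hI$ and $b\le d$, part (i) gives $\E\tr(H_t\Sigma)\ge h\sqrt d$ for all $t$, however large $h$ is. Ill-conditioning persists in the same way. Suppose that half the eigenvalues of $H_0\Sigma$ equal $1$, that the rest equal $\kappa$, and that $b\le d/4$. Then $\E\tr(H_t\Sigma)\ge\kappa d/3$ for all $t$. With self-conditioning and $b\ge2q+2$, the same quantity is at most $2d$ after one sweep.

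\begin{proof}
Whitening preserves the independence of the sketches, so take $\Sigma=I$. Condition on the sketches. Let $U$ be an orthonormal basis of the range of $D_t$, and put $\Pi=I-UU^T$ and $W=bU^TA_tU\sim\mathcal W_q(b)$. The components of the data along $U$ and orthogonal to $U$ are independent. We may therefore write
\begin{equation}\label{eq:V}
V_t=\Pi-UW^{-1/2}\Xi\Pi,\qquad D_t\Delta_tD_t^T=bUW^{-1}U^T,
\end{equation}
with $\Xi\in\R^{q\times d}$ standard Gaussian and independent of $W$. If $b\le q+1$, then $\E\tr H_t=\infty$ for $t\ge1$. If $b\ge q+2$, the conditional means $\bar H_t$ satisfy
\begin{equation}\label{eq:mean}
\bar H_t=\Pi\bar H_{t-1}\Pi+\frac{b+\tr(\Pi\bar H_{t-1})}{b-q-1}UU^T.
\end{equation}

For (i), let $X_0=H_0$, and define $X_t$ by the same recursion with the term $b$ deleted from the numerator. Then $\bar H_t\succeq X_t\succeq0$. Put $\Psi(X)=(\tr X)^2-(b-1)\tr(X^2)$. With $y=\tr(\Pi X_{t-1})$ and $a=\tr(U^TX_{t-1}U)$, we have
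\[
\Psi(X_{t-1})\le(y+a)^2-(b-1)\Big(\tr\big((\Pi X_{t-1}\Pi)^2\big)+a^2/q\Big).
\]
The right side is concave in $a$. Its maximum is attained at $a=qy/(b-q-1)$, where it equals $\Psi(X_t)$. Hence $(\tr\bar H_t)^2\ge\Psi(X_t)\ge\Psi(H_0)$, which proves (i).

For (ii), averaging~\eqref{eq:mean} over the sketches gives
\[
\E\tr H_t=\frac{(d-q)(b-1)}{d(b-q-1)}\,\E\tr H_{t-1}+\frac{bq}{b-q-1}.
\]
The multiplier is less than one exactly when $b\ge d+2$. Finally, \eqref{eq:V} shows that for every unit vector $v$,
\[
\norm{V_tv}^2\sim\frac{1+\chi^2_q/\chi^2_{b-q+1}}{1+\chi^2_q/\chi^2_{d-q}},
\]
with four independent variables on the right. So $\log\norm{V_t\cdots V_1v}^2$ is a random walk with integrable increments. Its drift is positive when $b-q+1<d-q$. The claim follows from the law of large numbers and the inequality $\norm{H_t}\ge\lambda_{\min}(H_0)\norm{V_t\cdots V_1v}^2$.
\end{proof}

\section{Extensions}

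The main restriction in our analysis is Assumption~\ref{ass:noise}(c). It can fail for sparse features, and when a deterministic regularizer dominates the data in many directions. We do not know whether a polynomial bound holds for small batches under moment conditions alone. We also do not know whether the exponent must depend on $\theta$, and we have not treated overlapping blocks with $q>1$.

Some restriction on the memory is unavoidable. The limited-memory metric of~\cite{GGR} differs from the identity by a matrix of rank at most $2Mq$. Suppose that $Mq<d/4$ and that the Hessian has eigenvalues $1$ and $\kappa$, each of multiplicity $d/2$. Then both remain eigenvalues after preconditioning.

Finally, Theorem~\ref{thm:conv} uses only the extreme eigenvalues of each $H_t$, and its inner loop is a high power of $d$ when $b$ is small. An analysis that averages over the changing eigenvectors of $H_t$ might shorten it.

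\section{Proof of Lemma~\ref{lem:batch}}\label{sec:pfbatch}

Write $A=\He_T(x)$, $S=\He(x)^{1/2}$ and $\beta=1/(C_0\sqrt b)$. Then $\norm{S-I}\le\beta$, and $A$ is the average of $b$ independent copies of $SXS$. Since $X\succeq0$, Assumption~\ref{ass:noise}(a) and Cauchy--Schwarz give $\norm{v^TXu}_{L^{2p}}\le K\norm u\norm v$ for all $u,v$.

Fix a unit vector $u$, and let $z=(SXS-S^2)u$, which has mean zero. For every unit vector $v$ we have $\norm{v^Tz}_{L^{2p}}\le4K$. If also $v\perp u$, then $\norm{v^Tz-v^TXu}_{L^2}\le4K\beta$, and hence
\begin{equation}\label{eq:pert}
\big|\E(v^Tz)^2-\E(v^TXu)^2\big|\le24K^2\beta.
\end{equation}

\paragraph{Parts (i) and (ii).} For a unit vector $v\perp u$ and large $C_0$,
\[
\E(v^TAu)^2=(v^TS^2u)^2+\frac{\E(v^Tz)^2}b\le\beta^2+\frac{\theta\nu+24K^2\beta}b\le(1+\alpha)\frac{\theta\nu}b.
\]
For independent centered variables, the Marcinkiewicz--Zygmund inequality gives
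\[
\Big\lVert\sum_l\xi_l\Big\rVert_{L^{2p}}^2\le C_p\sum_l\norm{\xi_l}_{L^{2p}}^2.
\]
It follows that $\norm{(v^TAu)^2}_{L^p}\le C/b$. To obtain (i), sum these bounds over the columns $u$ of $U$ and over the eigenvectors $v$ of $W$, weighted by their eigenvalues.

Next, $\E u^TAu\le1+\beta$ and $\norm{u^TAu}_{L^{2p}}\le2K$. Expanding $\norm{Au}^2$ in an orthonormal basis that contains $u$ shows that its $L^p$ norm is at most $C(1+d/b)$. Summing over the columns of $U$ gives (ii).

\paragraph{Part (iii), one direction.} Let $a=\alpha/10$, and let $u$ be a unit vector in the range of $U$. Positive constants $c,c_1$ depend only on $K$ and $a$. We claim that, except with probability $4e^{-cb}$,
\begin{equation}\label{eq:onedir}
u^TAu\ge1-2a,\qquad\norm{PAu}^2\ge(1-5a)(1+\nu k/b).
\end{equation}
The variable $u^TSXSu$ is nonnegative, with mean at least $1-a$ and second moment at most $4K^2$. Chernoff's argument, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
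\[
\Prob(u^TAu<1-2a)\le e^{-a^2b/(8K^2)}.
\]
Let $P_0=P-uu^T$, so that $\norm{PAu}^2=(u^TAu)^2+\norm{P_0Au}^2$. If $\nu k\le ab$, the first inequality in~\eqref{eq:onedir} implies the second. We may therefore assume that $k>ab/K$.

Let $\Omega$ be the covariance of $P_0z$. Then $\norm\Omega\le16K^2$. By Assumption~\ref{ass:noise}(c) and~\eqref{eq:pert}, for large $C_0$,
\[
\tr\Omega\ge\nu(k-1-K)-24K^2\beta k\ge(1-a)\nu k.
\]
Let $g$ be an independent standard Gaussian vector in the range of $P_0$. By~\cite[Lemma 1]{LM},
\[
\Prob\big(g^T\Omega g\le\tr\Omega-2\norm\Omega_F\sqrt y\big)\le e^{-y}\qquad(y>0).
\]
Together with the upper tail of the chi-squared law, this shows that
\begin{equation}\label{eq:g}
\norm g^2\le2k\qquad\text{and}\qquad g^T\Omega g\ge(1-2a)\nu k,
\end{equation}
except with probability $2e^{-c_1k}$.

For $\lambda>0$ and a fixed $g$ satisfying~\eqref{eq:g}, consider $\zeta=\sqrt{\lambda/k}\,g^Tz$. It is centered, and
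\[
(1-2a)\nu\lambda\le\E\zeta^2\le32K^2\lambda,\qquad\E|\zeta|^3\le(4K)^3(2\lambda)^{3/2}.
\]
Choose $\lambda$ to be a sufficiently small constant depending on $K$ and $a$. Taylor's formula then gives
\[
|\E e^{\mathrm i\zeta}|\le1-\tfrac12\E\zeta^2+\tfrac16\E|\zeta|^3\le e^{-(1-3a)\nu\lambda/2}.
\]
The vector $\xi=bP_0Au$ is a constant plus a sum of $b$ independent copies of $P_0z$. Using the characteristic function of $g$, we obtain
\[
\E e^{-\lambda\norm\xi^2/(2k)}=\E\,e^{\mathrm i\sqrt{\lambda/k}\,g^T\xi}\le e^{-(1-3a)\nu\lambda b/2}+2e^{-c_1k}\le3e^{-(1-3a)\nu\lambda b/2}.
\]
The last step uses $k>ab/K$, after decreasing $\lambda$ if necessary. Markov's inequality now yields
\[
\Prob\big(\norm{P_0Au}^2\le(1-4a)\nu k/b\big)\le3e^{-a\nu\lambda b/2}.
\]
This proves~\eqref{eq:onedir}.

\paragraph{Part (iii), all directions.} By (ii), $\E\norm Z_F^2\le Cd$. So for a suitable constant $C'$, we have $\norm Z\le R\eqdef C'd/\sqrt\delta$, except with probability $\delta/(2d)$.

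Take an $a/(2R)$-net of the unit sphere in the range of $U$ with at most $(1+4R/a)^q$ points. Since $b\ge C_0q\log(d/\delta)$, the bounds~\eqref{eq:onedir} hold on the whole net, except with probability $\delta/(2d)$. When $\norm Z\le R$, moving to the nearest point of the net changes each of $u^TAu$ and $\norm{PAu}$ by at most $a$. Every unit vector $u$ in the range of $U$ then satisfies
\[
u^TAu\ge1-3a,\qquad\norm{PAu}^2\ge(1-7a)(1+\nu k/b).
\]
This implies~\eqref{eq:good}.\qed

\section{Proof of Lemma~\ref{lem:trace}}\label{sec:pftrace}

Put $x=\tr(S^{l-1}R)$ and $y=\tr R$. Jensen's inequality in an eigenbasis of $S$ gives
\[
\tr(S^aR)\le x^{a/(l-1)}y^{1-a/(l-1)},\qquad0\le a\le l-1.
\]
Expand $(S+R)^l$ into $2^l$ words. The words with at most one factor $R$ contribute $\tr(S^l)+lx$. A word with $j\ge2$ factors $R$ has the same trace as a product
\[
\prod_{i=1}^jR^{1/2}S^{a_i}R^{1/2},\qquad a_1+\dots+a_j=l-j.
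\]
The factors are positive semidefinite, so the absolute value of this trace is at most
\[
\prod_{i=1}^j\tr(S^{a_i}R)\le x^{e}(y^l)^{1-e},\qquad e=\frac{l-j}{l-1}<1.
\]
By Young's inequality, this is at most $2^{-l}\alpha x+Cy^l$. Summing over the words proves the lemma.\qed

\section{Proof of Proposition~\ref{prop:ex}}\label{sec:pfex}

By affine invariance, take $\Sigma=I$. Then $\He_i(x)=\ell''(z_i^Tx)z_iz_i^T$. For both losses, $\ell''$ does not depend on the label, $0<\ell''\le1$ and $|\ell'''|\le1$. We first verify Assumption~\ref{ass:noise} for the population.

The Marcinkiewicz--Zygmund inequality gives $\norm{u^Tz}_{L^{4p}}\le C\norm u$. Writing $z(l)$ for the coordinates of $z$, independence gives
\begin{equation}\label{eq:four}
\E(u^Tz)^2(v^Tz)^2=\norm u^2\norm v^2+2(u^Tv)^2+\sum_l\big(\E z(l)^4-3\big)u_l^2v_l^2,
\end{equation}
where $\E z(l)^4-3\ge-2$.

\paragraph{Squared loss.} Here $X=zz^T$, so (a) and (b) follow from the moment bound. Summing~\eqref{eq:four} over an orthonormal basis of the range of $P$ gives $\E\norm{PXu}^2\ge\rank P-2$. This is (c) with $\nu=1$. If the fourth moments are at most $3$, then~\eqref{eq:four} gives (b) with $\theta=1$.

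\paragraph{Logistic loss.} Let $\norm x\le R$. The event $|z^Tx|>hR$ has probability at most $h^{-2}$. Take $h$ to be a large constant. By Cauchy--Schwarz, this event then contributes at most $\frac12\norm u^2$ to $\E(u^Tz)^2$, and at most $\frac12\norm u^2\norm v^2$ to~\eqref{eq:four}. Outside it, $\ell''(z^Tx)\ge c>0$. So the population Hessian $\bar A$ satisfies $\frac c2I\preceq\bar A\preceq I$, which gives (a) and (b).

Let $v_1,\dots,v_k$ be an orthonormal basis of the range of $P$. Put $\tilde u=\bar A^{-1/2}u$ and $\tilde v_j=\bar A^{-1/2}v_j$. These vectors have norm at least one, and $\sum_j\tilde v_{j,l}^2\le2/c$ for each coordinate $l$. Therefore
\[
\E\norm{PXu}^2\ge c^2\sum_j\Big(\tfrac12\norm{\tilde u}^2\norm{\tilde v_j}^2-2\sum_l\tilde u_l^2\tilde v_{j,l}^2\Big)\ge\frac{c^2}2\norm{\tilde u}^2\Big(k-\frac8c\Big).
\]
This gives (c) with $\nu=c^2/2$.

\paragraph{Finite samples.} For $\norm x\le R$ and unit vectors $u,v$, consider the functions of $z$
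\[
\big(\ell''(z^Tx)(u^Tz)(v^Tz)\big)^l\quad(l=1,2,2p)\qquad\text{and}\qquad(u^Tz)^4.
\]
Since $\norm z\le K_0\sqrt d$, their values and their Lipschitz constants in $(x,u,v)$ are bounded by a polynomial in $d$. Fix a small $\iota'>0$. Hoeffding's inequality and a net in $\R^{3d}$ show that, for $n\ge Cd^C$, all their sample means are within $\iota'$ of their expectations, with probability at least $1-e^{-d}$.

On this event the whitening matrix differs from its population value by $O(\iota')$ in norm. So do the moments $\E(v^TXu)^l$ for $l=2,2p$, uniformly over unit vectors. Summing over a basis in (c) costs $O(\iota')\rank P$. Hence Assumption~\ref{ass:noise} holds for the sample with $\nu-O(\iota')$, $\theta+O(\iota')$ and a larger $K$. For the squared loss it does not depend on $x$.

It remains to check Assumption~\ref{ass:obj}. The sample means of $(u^Tz)^4$ are bounded over unit vectors $u$. With $\ell''\le1$, $|\ell'''|\le1$ and H\"older's inequality, this gives the two global bounds in the present coordinates. On $\cX$, the sample Hessian lies between positive constant multiples of $I$. Passing to coordinates with $\He(w_0)=I$ therefore changes only the constants.\qed

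\end{document}
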